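# THE GOOD-SELECTION GUARANTEE OF POLYNOMIAL-TIME CLASSIFICATION FOR RANKING AND SELECTION WITH COVARIATES AND LINEAR MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking & selection with covariates can be treated as classification: run a selection procedure offline at many covariate values, keep only the selected systems, and train a classifier on them. Each offline selection is within $\delta$ of the best with high probability. We ask how much of this guarantee passes to the classifier when the means are linear in the covariate and nothing else is known about the procedure. For $c>1$ with $1/(c-1)$ not an integer, we construct a classifier whose selection at a random covariate is within $c\delta$ of the best with probability at least $\frac12+\frac{1}{2\lceil 1/(c-1)\rceil}-\varepsilon$. For fixed $c$ and $\varepsilon$, its design size and running time are polynomial, whatever the covariate distribution and coefficients. Assuming subexponential hardness of learning with errors, no polynomial-time method guarantees a larger constant, even with design points chosen sequentially from the covariate's support. The attainable probability then jumps from $3/4$ to $1$ at $c=2$, although unlimited computation approaches $1$ already at $c=1$.

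## 1 INTRODUCTION

A ranking & selection (R&S) procedure simulates $p$ systems and returns one whose mean is within $\delta$ of the best, with a prescribed probability of good selection (PGS). In R&S with covariates (R&S+C), the means depend on a vector $\boldsymbol X\in\mathbb R^d$ that is revealed too late for further simulation. A selection rule must therefore be prepared in advance.

Keslin et al. (2022) proposed running R&S at a set of design points and fitting a classifier to the selected systems, an approach they call "optimize then weight" (OtW). Their main argument for OtW is that the classifier should inherit its guarantee from the R&S procedure. They proved consistency of a nearest-neighbor vote, and left finite-sample guarantees and experiment design open.

Inheritance is difficult because a good selection is not a class label in the usual sense. Wherever several systems are good, the procedure may choose among them in an arbitrarily complicated way. Its selections may be impossible to predict even when the means are simple. When the classifier disagrees with a stored selection, the database does not say whether it has made a mistake.

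This paper determines what can be inherited when the means are linear, as in the benchmark model of Shen et al. (2021). Let $P^\star(c)$ be the supremum of the expected PGS values at tolerance $c\delta$ that a polynomial-time method can guarantee. The method sees only selections, made at points in the support of $\boldsymbol X$, and knows only their PGS guarantee. Assuming subexponential hardness of learning with errors (LWE), we prove

$$P^\star(c)=\frac12+\frac1{2\lceil 1/(c-1)\rceil}\qquad\text{for } c>1,\ \ \frac1{c-1}\notin\mathbb Z. \tag{1}$$

Thus $P^\star$ is an infinite staircase. It equals $1$ for $c>2$, then $3/4$ on $(3/2,2)$, then $2/3$ on $(4/3,3/2)$, and it decreases to $1/2$ as $c\downarrow1$. The attainability half of (1) does not use the LWE assumption.

Equation (1) gives a design rule for this setting. To promise tolerance $\Delta$ with 95% probability, it suffices to run R&S at any fixed fraction of $\Delta$ below one half. At any fixed fraction above one half, no polynomial-time method can promise even 76%. The obstacle is purely computational, since a nearly linear number of selections contains enough information to attain tolerance $\delta$ itself.

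Section 2 reviews related work. Section 3 constructs the classifier, proves (1), and extends the positive result for $c>2$ to a nonparametric class of means. Section 4 evaluates the bounds.

## 2 LITERATURE

Shen et al. (2021) obtain an expected PGS guarantee for linear means by fitting metamodels to the simulation outputs. Keslin et al. (2025) continue the classification approach. They prove that a design with a pointwise guarantee exists, and they give a post-experiment bound on the optimality gap. Lin et al. (2025) study the analogous approach for strongly convex problems. We ask instead what can be promised before the experiment, at polynomial cost in the dimension.

Learning from selections is also studied as learning from demonstrations. For bounded linear rewards, Abbeel and Ng (2004) and Syed and Schapire (2007) efficiently match the demonstrator's expected reward. Markov's inequality then gives an expected PGS approaching $1-1/c$, so 95% requires $c\approx20$. This is the best earlier polynomial-time guarantee we know in our setting. Recent efficient methods for inverse optimization, such as Gupta et al. (2026), likewise control sums of gaps.

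Without limits on computation, Joshi et al. (2025) learn any finite class of good sets by a weight-doubling argument. Dewasurendra (2026) treats continuous reward classes, and Hanneke et al. (2026) characterize learnability. Part (c) of our Theorem 1 is an application of the argument of Joshi et al., included for contrast.

Our proofs borrow several other ideas. Selecting by a matrix game extends the maximal lotteries of Fishburn (1984), which Dudík et al. (2015) use with covariates. Extracting a mixture from an infeasible linear program follows Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015). One-sided polynomial approximation is used in learning by Kanade and Thaler (2014). Obtaining hardness by lifting a lattice problem to polynomial features follows Klivans and Sherstov (2009) and Diakonikolas et al. (2022). The use of concentration to keep the degree near $\sqrt n$ appears in Daniely (2016) and Alman and Williams (2017). To our knowledge, the threshold $2\delta$ and both halves of (1) are new.

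## 3 R&S+C AS A MATRIX GAME

Let $\mu_j(\boldsymbol x)$ be the mean of system $j\in\{1,\dots,p\}$, where $p\ge2$. Its optimality gap is $g_j(\boldsymbol x)=\max_i\mu_i(\boldsymbol x)-\mu_j(\boldsymbol x)$, and it is *good* at $\boldsymbol x$ if $g_j(\boldsymbol x)\le\delta$. For a classifier $\widehat j$, the expected PGS at tolerance $c\delta$ is

$$\mathrm{EPGS}(c)=\Pr\{g_{\widehat j(\boldsymbol X)}(\boldsymbol X)\le c\delta\}.$$

The probability covers the offline experiment, the new covariate, and any randomization. We write $I(\cdot)$ for an indicator and $\boldsymbol e_j$ for a unit vector.

### 3.1 Game Classifier Without Selection Errors

Suppose first that we hold design points $\boldsymbol x_1,\dots,\boldsymbol x_m$ and selections $R_1,\dots,R_m$, all of them good. Fix integers $k\ge1$ and $s\ge2$. Call a real $p\times p$ matrix $A$ *admissible* if

$$\sum_{a\ne b}A_{i_ai_b}\le0\quad\text{for every }(i_1,\dots,i_s)\in\{1,\dots,p\}^s. \tag{2}$$

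Drawing the indices independently from a probability vector $\boldsymbol v$ shows that $\boldsymbol v^\top A\boldsymbol v\le0$. By the minimax theorem, taken over probability vectors,

$$\min_{\boldsymbol\pi}\max_{\boldsymbol v}\boldsymbol v^\top A\boldsymbol\pi=\max_{\boldsymbol v}\min_{\boldsymbol\pi}\boldsymbol v^\top A\boldsymbol\pi\le\max_{\boldsymbol v}\boldsymbol v^\top A\boldsymbol v\le0.$$

So some probability vector satisfies $A\boldsymbol\pi\le\boldsymbol 0$. If $A_{ij}$ is a penalty for selecting $j$ when the R&S procedure selects $i$, this lottery has nonpositive expected penalty whatever the procedure does.

For a matrix-valued function $Q$, let $\boldsymbol\pi_Q(\boldsymbol x)$ be the lexicographically smallest probability vector with $Q(\boldsymbol x)\boldsymbol\pi\le\boldsymbol0$, or $\boldsymbol e_1$ if there is none. It can be computed with $p$ linear programs.

Let $\mathscr Q$ be the space of $p\times p$ matrices whose entries are polynomials in $\boldsymbol x$ of degree at most $k$. Its dimension is $N=p^2\binom{d+k}{k}$. A *rule* is a function

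$$J_{Q,\xi}(\boldsymbol x)=\min\Big\{j:\ \sum_{i\le j}\pi_{Q,i}(\boldsymbol x)\ge\xi\Big\},\qquad Q\in\mathscr Q,\quad \xi\in(0,1].$$

Finally, define a cone and, for each rule $J$, a linear form:

$$\mathscr K=\{Q\in\mathscr Q:\ Q(\boldsymbol x_t)\text{ is admissible for all }t\},\qquad S_J(Q)=\sum_{t=1}^mQ_{R_t,J(\boldsymbol x_t)}(\boldsymbol x_t).$$

**Lemma 1** For any database, with good selections or not, there are rules $J_1,\dots,J_L$ and a probability vector $\boldsymbol\lambda$ such that

$$\sum_{\ell=1}^L\lambda_\ell S_{J_\ell}(Q)\le0\quad\text{for every }Q\in\mathscr K. \tag{3}$$

For fixed $k,s$ and rational design points, they can be computed in polynomial time.

*Proof.* Consider the system

$$Q\in\mathscr K,\qquad S_J(Q)\ge1\ \text{ for every rule }J. \tag{4}$$

It has finitely many distinct inequalities, because $S_J$ depends only on the values of $J$ on the design. We show that every $Q$ violates one of them. If $Q\notin\mathscr K$, it violates one of the $mp^s$ inequalities (2). If $Q\in\mathscr K$, then

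$$\int_0^1S_{J_{Q,\xi}}(Q)\,d\xi=\sum_{t=1}^m\big(Q(\boldsymbol x_t)\boldsymbol\pi_Q(\boldsymbol x_t)\big)_{R_t}\le0.$$

The integrand is a step function. It takes all of its values at the at most $mp$ positive partial sums of the vectors $\boldsymbol\pi_Q(\boldsymbol x_t)$. One of these values of $\xi$ gives a rule with $S_J(Q)\le0$.

Hence (4) is infeasible. By Farkas' lemma, a convex combination of the forms $S_J$ equals a nonnegative combination of the forms in (2) at the design points. This proves (3).

For rational data, each inequality in (4) has polynomial bit length, and we have shown how to find a violated one in polynomial time. Under these conditions the ellipsoid method decides feasibility in polynomial time (Grötschel et al. 1988, Sections 6.4–6.5). The polynomially many inequalities returned during its run are already infeasible, since the same run is valid for the system consisting of them alone. Their Farkas multipliers are found by one more linear program. □

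The classifier draws $\ell$ from $\boldsymbol\lambda$ and applies $J_\ell$. To analyze it, call $(f,\Lambda)$ a *certificate for $c$* if $f$ is a polynomial of degree at most $k$ satisfying

$$f(u)\ge I(u>c-1)\ \text{ for all }u\ge-1,\qquad \frac1{s(s-1)}\sum_{a\ne b}f(y_a-y_b)\le\Lambda\ \text{ for all }\boldsymbol y\in\mathbb R^s. \tag{5}$$

Note that $\Lambda\ge f(0)\ge0$. If the differences of the means are affine in $\boldsymbol x$, then the second condition says that

$$Q^\star_{ij}(\boldsymbol x)=f\Big(\frac{\mu_i(\boldsymbol x)-\mu_j(\boldsymbol x)}{\delta}\Big)-\Lambda$$

belongs to $\mathscr K$. Since $R_t$ is good, $\mu_{R_t}-\mu_j\ge g_j-\delta\ge-\delta$ at $\boldsymbol x_t$. The first condition therefore gives $I(g_j(\boldsymbol x_t)>c\delta)\le Q^\star_{R_t,j}(\boldsymbol x_t)+\Lambda$ for every $j$. Applying (3) to $Q^\star$ yields

$$\sum_\ell\lambda_\ell\,\frac1m\sum_{t=1}^mI\big(g_{J_\ell(\boldsymbol x_t)}(\boldsymbol x_t)>c\delta\big)\le\Lambda. \tag{6}$$

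This bounds the error rate on the design, although the method never observes which of its selections are errors.

### 3.2 Game Classifier With Selection Errors

An actual procedure $R(\boldsymbol x,\alpha,\delta)$ returns a good system with probability at least $1-\alpha$. All $m$ selections are then good with probability at least $1-m\alpha$, so we run it with a small $\alpha$, such as $m^{-2}$.

> **Algorithm 1** Game classifier for R&S+C
>
> **Input:** a procedure $R(\cdot,\alpha,\delta)$ and integers $m,k,s$
>
> 1. Draw $\boldsymbol X_1,\dots,\boldsymbol X_m$ independently from the covariate distribution.
> 2. Set $R_t=R(\boldsymbol X_t,\alpha,\delta)$ for $t=1,\dots,m$.
> 3. Compute the rules and weights of Lemma 1.
> 4. When $\boldsymbol X=\boldsymbol x_0$ is observed, select $J_\ell(\boldsymbol x_0)$ with probability $\lambda_\ell$.

### 3.3 R&S+C Guarantees

An *OtW method* may sample covariates and run $R$ at sequentially chosen points of their support. It chooses $\alpha$, while $\delta$ is fixed, and it sees only the selected indices. It then receives a new covariate and selects a system without further runs.

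The method is *efficient* if its total offline and online time is polynomial in $p$, $d$ and the bit length of the covariates, counting each run as one step. Covariates are taken to be rational in statements about time. The method *guarantees level $P$ at $c$* if $\mathrm{EPGS}(c)\ge P$ on every instance satisfying the following assumptions:

**(A1):** $\mu_j(\boldsymbol x)=\mu_0(\boldsymbol x)+\beta_{0j}+\boldsymbol\beta_j^\top\boldsymbol x$, where the common term $\mu_0$ and the coefficients are unknown and unrestricted.

**(A2):** $\boldsymbol X\sim F$, an arbitrary distribution with support $\mathscr X\subseteq\mathbb R^d$.

**(A3):** For each $\boldsymbol x\in\mathscr X$, $R(\boldsymbol x,\alpha,\delta)$ is good with probability at least $1-\alpha$. Different runs use independent randomness.

Only the impossibility result needs one more assumption. Let $q$ be a prime in $[n^2,2n^2]$ and let $\boldsymbol w$ be uniform on $\mathbb Z_q^n$. An LWE sample is $(\boldsymbol a,\ \boldsymbol a^\top\boldsymbol w+e\bmod q)$. Here $\boldsymbol a$ is uniform on $\mathbb Z_q^n$, and $e$ is an independent discrete Gaussian with scale a large constant times $\sqrt n$ (Regev 2009).

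**(LWE):** For some $\zeta\in(1/2,1)$, no randomized algorithm running in time $2^{O(n^\zeta)}$ distinguishes independent LWE samples with a common $\boldsymbol w$ from uniform samples, with advantage bounded away from zero.

This is a weaker form of Assumption 2.4 of Diakonikolas et al. (2022).

**Theorem 1** Fix $c\ge1$, $\varepsilon\in(0,1/2)$ and an integer $r\ge1$.

(a) If $c>1+1/r$, then Algorithm 1 with suitable parameters is efficient and guarantees level $\frac12+\frac1{2r}-\varepsilon$ at $c$.

(b) Suppose (LWE) holds, $r\ge2$ and $c<1+1/(r-1)$. Then no efficient OtW method guarantees level $\frac12+\frac1{2r}+\varepsilon$ at $c$. This remains true if $R$ never errs, $\mathscr X\subseteq\{0,1\}^d$, and $p=r+2$. For $r=2$ it is also true with $p=3$.

(c) With unlimited computation, an OtW method guarantees level $1-\varepsilon$ at $c=1$ using $O\big((pd/\varepsilon)\log(pd/\varepsilon)\big)$ design points.

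Parts (a) and (b) with $r=\lceil1/(c-1)\rceil$ give (1). Part (a) rests on the following finite-sample bound, in which $T_k$ is the Chebyshev polynomial of degree $k$.

**Theorem 2** Under (A1)–(A3), for every certificate $(f,\Lambda)$ for $c$, Algorithm 1 satisfies

$$\mathrm{EPGS}(c)\ge1-\Lambda-\sqrt{\frac{8(N+1)(7p+\log m)}{m}}-m\alpha. \tag{7}$$

If $c>2$, $k$ is odd and $s=2$, one may take $\Lambda=1/(1+T_k(c-1))$.

The proofs use three standard results:

1. If $H\ge n$, then $H$ polynomials of degree at most $D$ in $n$ real variables take at most $(8eDH/n)^n$ sign vectors in $\{-,0,+\}^H$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
2. Suppose a class of events has at most $\Gamma$ traces on any $m$ points. For an i.i.d. sample of size $m$, the expected supremum of probability minus sample frequency is at most $\sqrt{8\log\Gamma/m}$ (Mohri et al. 2018, Chapter 3).
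3. A graph on $s$ vertices with no clique of size $r+1$ has at most $(1-1/r)s^2/2$ edges (Turán 1941).

*Proof of Theorem 2.* In view of (6), the task is to count the behaviors of the rules on $m$ points. We may assume $m\ge N+1$, since otherwise (7) is trivial.

Fix $\boldsymbol x$. If the polytope defining $\boldsymbol\pi_Q(\boldsymbol x)$ is nonempty, then $\boldsymbol\pi_Q(\boldsymbol x)$ is one of its vertices. It therefore solves a nonsingular system consisting of $\sum_j\pi_j=1$ and $p-1$ of the $2p$ inequalities taken as equations. There are at most $4^p$ candidate systems. By Cramer's rule, their solutions are ratios of polynomials of degree less than $p$ in the coefficients of $Q$.

For each candidate, $3p+1$ polynomial signs determine whether it is nonsingular, whether it is feasible, and how its partial sums compare with $\xi$. At most $p16^p$ further signs determine the lexicographic order of the candidates. Hence $J_{Q,\xi}(\boldsymbol x)$ is determined by the signs of at most $64^p$ polynomials of degree at most $2p$ in the $N+1$ variables $(Q,\xi)$. By result 1, the number $\Gamma$ of behaviors on $m$ points satisfies

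$$\log\Gamma\le(N+1)\log(16e\,p\,64^pm)\le(N+1)(7p+\log m).$$

Apply result 2 to the events $\{\boldsymbol x:g_{J(\boldsymbol x)}(\boldsymbol x)>c\delta\}$. Given the database, the error probability of the mixture is at most the left side of (6) plus the supremum in result 2. The left side of (6) is at most $\Lambda$ when all selections are good, and at most $1$ otherwise. Taking expectations proves (7).

For the last claim, take $f(u)=(1+T_k(u))/(1+T_k(c-1))$. The first condition in (5) holds because $T_k\ge-1$ on $[-1,\infty)$ and $T_k$ increases on $[1,\infty)$. The second holds with equality because $T_k$ is odd. □

*Proof of Theorem 1(a).* We construct a certificate with $\Lambda$ close to $\frac12(1-\frac1r)$. The key is that the first condition in (5) leaves $f$ free below $-1$. Widely separated pairs of means can therefore be made to contribute nothing to the second condition.

Choose $\gamma$ with $1/r<\gamma<c-1$. Let $f_0$ be the continuous function equal to $-1$ on $(-\infty,-r\gamma]$, to $0$ on $[-1,\gamma]$, and to $1$ on $[c-1,\infty)$, and linear on the two remaining intervals. Then

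$$f_0(u)+f_0(-u)\le I(\gamma<|u|<r\gamma).$$

Fix $\eta>0$. By the Weierstrass theorem, there is a polynomial $f_1$ with $f_0+\eta\le f_1\le f_0+2\eta$ on $[-4,4]$. Choose $n$ so large that $2\cdot9^{-n}\le\eta$ and $(u/3)^{2n}\ge1+|f_1(u)|$ for all $|u|\ge4$. Set

$$f(u)=f_1(u)+(u-1)(u/3)^{2n}.$$

The added term is at least $-\eta$ on $[-1,1]$, nonnegative on $[1,4]$, and at least $1+|f_1(u)|$ on $[4,\infty)$. Thus $f(u)\ge f_0(u)\ge I(u>c-1)$ for all $u\ge-1$. Considering $|u|\le4$ and $|u|\ge4$ separately, we also obtain, for every real $u$,

$$f(u)+f(-u)=f_1(u)+f_1(-u)-2(u/3)^{2n}\le I(\gamma<|u|<r\gamma)+4\eta.$$

Given $\boldsymbol y\in\mathbb R^s$, join $a$ and $b$ when $\gamma<|y_a-y_b|<r\gamma$. This graph has no clique of size $r+1$, because $r+1$ numbers that are pairwise more than $\gamma$ apart span more than $r\gamma$. By result 3, (5) holds with

$$\Lambda=\frac12\Big(1-\frac1r\Big)\frac{s}{s-1}+2\eta.$$

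Choose $\eta$ and $s$ so that $\Lambda\le\frac12(1-\frac1r)+\frac\varepsilon2$, and let $k=\deg f$. These choices depend only on $c$, $r$ and $\varepsilon$. With $\alpha=m^{-2}$, some $m=O\big(\varepsilon^{-2}N(p+\log(N/\varepsilon))\big)$ makes the last two terms of (7) total at most $\varepsilon/2$. Lemma 1 gives polynomial running time. □

*Proof of Theorem 1(b).* We show that a method exceeding the stated level could decrypt messages hidden by LWE. The plan is to build one database that is valid for several instances, on average over which the classifier can succeed only by predicting the R&S selection itself. Take $\delta=1$, and put $\eta=1+1/(r-1)-c>0$. Note that $c<2$.

*Step 1: the database.* Take $M=\lceil2^{n^\zeta}\rceil$ samples $(\boldsymbol a_i,b_i)$, either LWE or uniform. Draw $y_i$ independently and uniformly from $\{1,\dots,r\}$, and set

$$\boldsymbol z_i=\big(\boldsymbol a_i,\ b_i+\lfloor qy_i/r\rfloor\bmod q\big)\in\{0,\dots,q-1\}^{n+1}.$$

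Let $D=O(\sqrt n)$ be the even integer chosen in Step 2. Let $\boldsymbol x(\boldsymbol z)$ have one coordinate for each assignment of values to at most $D$ entries of $\boldsymbol z$, indicating whether $\boldsymbol z$ agrees with that assignment. Its dimension is

$$d\le((n+1)q+1)^D=2^{O(\sqrt n\log n)}.$$

Let $F$ be uniform on the points $\boldsymbol x(\boldsymbol z_i)$, and let $R$ always return $y_i$ at $\boldsymbol x(\boldsymbol z_i)$. With probability $1-o(1)$ the $\boldsymbol a_i$ are distinct, so $R$ is well defined. The method may also look up any point in this list, so $F$ is not hidden from it.

Run the method, stopping it at its time bound. Then present $\boldsymbol x(\boldsymbol z_U)$ for a uniform index $U$, and *accept* if it selects $y_U$. This test takes time $M\cdot\mathrm{poly}(d)=2^{O(n^\zeta)}$.

For uniform samples, the $y_i$ are independent of all the $\boldsymbol z_i$. The method has run $R$ at index $U$ with probability at most $\mathrm{poly}(d)/M=o(1)$. Hence

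$$\Pr\{\text{accept}\mid\text{uniform}\}\le1/r+o(1). \tag{8}$$

*Step 2: a hidden linear mean.* Now suppose the samples are LWE. Let $E$ be the event that the $\boldsymbol a_i$ are distinct and all $|e_i|\le n^{3/2}$. Gaussian tails give $\Pr\{E\}=1-o(1)$. Define

$$\tau(\boldsymbol z)=\frac{z_{n+1}}q+\sum_{l=1}^n\operatorname{frac}\Big(-\frac{z_lw_l}q\Big)-\tau_0,$$

where $\operatorname{frac}$ is the fractional part and $\tau_0$ is the integer part of the mean of the sum, given $\boldsymbol w$. On $E$, uniformly in $i$,

$$\tau(\boldsymbol z_i)\equiv y_i/r+o(1)\pmod1. \tag{9}$$

Given $\boldsymbol w$, the sum has independent terms in $[0,1]$, so its variance is at most $n/4$. Call $\boldsymbol z$ *central* if $|\tau(\boldsymbol z)|\le W$, where $W=2+\sqrt{n/\varepsilon}$. By Chebyshev's inequality, $\boldsymbol z_U$ is central with probability at least $1-\varepsilon/4$.

For each bijection $\sigma:\{1,\dots,r\}\to\{0,\frac1{r-1},\dots,1\}$, put

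$$H_\sigma(y)=\begin{cases}\sigma(y)+1,&\sigma(y)>0,\\-2,&\sigma(y)=0.\end{cases}$$

Take a real trigonometric polynomial $\psi_\sigma$ of period $1$ with $\psi_\sigma(y/r)=H_\sigma(y)-\eta/2$ for all $y$. There is a constant $C\ge1$, depending only on $r$ and $c$, such that $|\psi_\sigma^{(l)}|\le C^l$ for all $\sigma$ and all $l\ge1$.

Let $D$ be the least even integer with $D\ge2eCW$. Let $h_\sigma(u)$ be the Taylor polynomial of $\psi_\sigma$ at $0$ of degree $D-1$, minus $(Cu)^D/D!$. Taylor's theorem and $D!\ge(D/e)^D$ give

$$h_\sigma\le\psi_\sigma\ \text{ on }\mathbb R,\qquad h_\sigma\ge\psi_\sigma-2^{1-D}\ \text{ on }[-W,W].$$

Combining this with (9), for large $n$ and on $E$,

$$h_\sigma(\tau(\boldsymbol z_i))\le H_\sigma(y_i)\ \text{ for all }i,\qquad h_\sigma(\tau(\boldsymbol z_i))>H_\sigma(y_i)-\eta\ \text{ for central }\boldsymbol z_i. \tag{10}$$

Since $\tau$ is a sum of functions of single entries, $h_\sigma(\tau(\boldsymbol z))$ is a sum of functions of at most $D$ entries. It is therefore linear in $\boldsymbol x(\boldsymbol z)$.

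*Step 3: the instances.* For each $\sigma$ and each $j_0\in\{r+1,\dots,p\}$, set

$$\mu_j=\sigma(j)\ \text{ for }j\le r,\qquad\mu_{j_0}=h_\sigma(\tau(\boldsymbol z)),$$

and give the remaining system, if there is one, mean $-2$. These means satisfy (A1). By (10), no mean at $\boldsymbol z_i$ exceeds $\sigma(y_i)+1$. Thus, on $E$, $R$ is good at every point of $\mathscr X$ in every one of these instances. The method's input does not depend on $(\sigma,j_0)$.

Fix a central $\boldsymbol z_i$ and a system $j\ne y_i$. We claim that $g_j>c$ for at least half of the pairs $(\sigma,j_0)$.

- If $j\le r$, half of the bijections have $\sigma(y_i)>\sigma(j)$. For these, (10) gives $g_j>\sigma(y_i)+1-\eta-\sigma(j)\ge c$.
- If $j>r$ and $p=r+2$, half of the choices have $j_0\ne j$. For these, $g_j\ge3$.
- If $r=2$ and $j=p=3$, half of the bijections have $\sigma(y_i)=0$. For these, $\mu_j\le-2$ and again $g_j\ge3$.

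Suppose the method guarantees level $\frac12+\frac1{2r}+\varepsilon$. Condition on any secret and list for which $E$ holds, and average the guarantee over $(\sigma,j_0)$. By the claim,

$$\tfrac12\Pr\{\widehat j\ne y_U,\ \boldsymbol z_U\text{ central}\}\le\tfrac12-\tfrac1{2r}-\varepsilon.$$

Removing the conditioning gives

$$\Pr\{\text{accept}\mid\text{LWE}\}\ge1/r+2\varepsilon-\varepsilon/4-o(1).$$

Together with (8), this contradicts (LWE). □

*Proof of Theorem 1(c).* Use an i.i.d. design with $\alpha=m^{-2}$, and insert the new covariate at a uniformly random position among the $m$ design points. A *pattern* lists the good systems at all $m+1$ points under some choice of coefficients. Apply result 1 to the functions $\mu_i-\mu_j-\delta$ at these points, which are affine in the coefficients. The number of patterns is at most $\Gamma=(8e(m+1)p^2)^{p(d+1)}$.

Give each pattern weight one and visit the points in order. At each point, guess the system that is good under the largest total weight. Then delete the patterns under which the stored selection is not good, and double the remaining patterns under which the guess is not good. On reaching the new covariate, output the guess.

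For the analysis, replace every bad stored selection by a best system. This changes the database with probability at most $m\alpha$. Give the new covariate a selection generated in the same way, and continue through all $m+1$ points, which now form an i.i.d. sequence.

By the choice of the guess, the weight added at each point is at most the weight deleted. The true pattern is never deleted and doubles at each bad guess, so there are at most $\log_2\Gamma$ bad guesses. The inserted position is uniform and independent of the sequence. Hence $1-\mathrm{EPGS}(1)\le\log_2\Gamma/(m+1)+1/m$, which gives the stated design size. □

**Remark 1** The factor two requires at least three systems. If $p=2$, $R_t$ is good and $g_j>c\delta\ge\delta$, then $R_t$ is best and $\mu_{R_t}-\mu_j=g_j$. We may therefore replace $c-1$ by $c$ in (5). For $s=2$ and odd $k$, (7) then holds with $\Lambda=1/(1+T_k(c))$ for every $c>1$.

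**Remark 2** Theorem 1(b) limits what follows from the PGS guarantee alone. The procedure in its proof retains a covariate-dependent incumbent that is always good. A particular R&S procedure may reveal more through its selection probabilities, and methods that retain the simulation outputs are not subject to the bound.

### 3.4 Game Classifier for Nonlinear Means

For $c>2$, a simple weighted vote can replace the ellipsoid method, and a norm bound can replace linearity:

**(A1′):** For a known positive semidefinite kernel $\kappa$ with $\kappa(\boldsymbol x,\boldsymbol x)\le1$, each $(\mu_i-\mu_j)/\delta$ has norm at most $B$ in its reproducing kernel Hilbert space, where $B\ge1$.

For odd $k$, put $K=\kappa+\kappa^3+\dots+\kappa^k$. Build the database as in Algorithm 1. Starting from $Q_1=0$, set $\boldsymbol\pi_t=\boldsymbol\pi_{Q_t}(\boldsymbol X_t)$ and

$$Q_{t+1}(\boldsymbol x)=Q_t(\boldsymbol x)+K(\boldsymbol x,\boldsymbol X_t)\big(\boldsymbol e_{R_t}\boldsymbol\pi_t^\top-\boldsymbol\pi_t\boldsymbol e_{R_t}^\top\big).$$

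At a new covariate $\boldsymbol x_0$, choose $t$ uniformly from $\{1,\dots,m\}$ and draw a system from $\boldsymbol\pi_{Q_t}(\boldsymbol x_0)$.

**Theorem 3** Under (A1′), (A2) and (A3), for every $c>2$ this classifier satisfies

$$\mathrm{EPGS}(c)\ge1-\frac{1+\frac p2(3B)^k\sqrt{(k+1)/m}}{1+T_k(c-1)}-m\alpha.$$

*Proof.* We use the potential argument of Blackwell (1956). Let $\|Q\|^2=\sum_{i,j}\|Q_{ij}\|_K^2$ and $G_t=Q_{t+1}-Q_t$. Then $\|G_t\|^2\le2K(\boldsymbol X_t,\boldsymbol X_t)\le k+1$. For antisymmetric $Q$, the reproducing property gives

$$\langle Q,G_t\rangle=2\big(Q(\boldsymbol X_t)\boldsymbol\pi_t\big)_{R_t}.$$

Each $Q_t$ is antisymmetric, hence admissible everywhere, so $\langle Q_t,G_t\rangle\le0$. It follows that $\|Q_{m+1}\|^2\le m(k+1)$.

If $\|h\|_\kappa\le B$, then $\|h^l\|_K\le B^l$ for odd $l\le k$, by the product and sum rules for kernels (Aronszajn 1950). The absolute coefficients of $T_k$ sum to at most $3^k$. So the antisymmetric matrix $Q^\star_{ij}=T_k((\mu_i-\mu_j)/\delta)$ has norm at most $p(3B)^k$, and

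$$\sum_{t=1}^m\big(Q^\star(\boldsymbol X_t)\boldsymbol\pi_t\big)_{R_t}=\tfrac12\langle Q^\star,Q_{m+1}\rangle\le\tfrac p2(3B)^k\sqrt{m(k+1)}.$$

Let $\rho_t$ be the mass that $\boldsymbol\pi_t$ puts on systems with gap above $c\delta$ at $\boldsymbol X_t$. When $R_t$ is good, the $t$th summand is at least $-1+(1+T_k(c-1))\rho_t$. Since $\boldsymbol X_t$ is independent of $Q_t$, we have $1-\mathrm{EPGS}(c)=\mathrm E[m^{-1}\sum_t\rho_t]$. The event that some selection is bad contributes at most $m\alpha$, and the bound follows. □

## 4 NUMERICAL EVALUATION

Table 1 shows how quickly the tolerance multiple in Theorems 2 and 3 approaches two. Each entry solves $1/(1+T_k(c-1))=1-P$ and is rounded up. The entries are computed from the bounds as $m\to\infty$ with $m\alpha\to0$; they are not simulation results.

Table 1: Tolerance multiple $c$ sufficient for limiting expected PGS $P$.

| Degree $k$ | 1 | 3 | 5 | 7 | 9 |
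|---|---|---|---|---|---|
| $P=0.95$ | 20 | 2.83 | 2.28 | 2.14 | 2.09 |
| $P=0.99$ | 100 | 4.00 | 2.62 | 2.30 | 2.18 |

The first column is what matching the expected reward provides. Degree three removes most of that loss. Under (LWE), Theorem 1(b) shows that no efficient OtW method for linear means can bring either row below two.

The design size in Theorem 2 grows like $d^k$, up to logarithms, and we do not claim that this exponent is optimal. We also have not determined $P^\star$ at $c=1$ or at the jump points $c=1+1/r$, and the impossibility result does not cover runs outside the covariate's support. A natural next question is which property of an R&S procedure, beyond its PGS guarantee, would let an efficient classifier avoid the factor two.

## REFERENCES

Abbeel, P., and A. Y. Ng. 2004. "Apprenticeship Learning via Inverse Reinforcement Learning". In *Proceedings of the 21st International Conference on Machine Learning*.

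Alman, J., and R. Williams. 2017. "Probabilistic Rank and Matrix Rigidity". In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Aronszajn, N. 1950. "Theory of Reproducing Kernels". *Transactions of the American Mathematical Society* 68(3):337–404.

Blackwell, D. 1956. "An Analog of the Minimax Theorem for Vector Payoffs". *Pacific Journal of Mathematics* 6(1):1–8.

Daniely, A. 2016. "Complexity Theoretic Limitations on Learning Halfspaces". In *Proceedings of the 48th ACM Symposium on Theory of Computing*.

Dewasurendra, P. 2026. "Multiscale Reward Hedging from Correct Demonstrations". arXiv:2608.06825.

Diakonikolas, I., D. M. Kane, P. Manurangsi, and L. Ren. 2022. "Cryptographic Hardness of Learning Halfspaces with Massart Noise". arXiv:2207.14266.

Dudík, M., K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. 2015. "Contextual Dueling Bandits". In *Proceedings of the 28th Conference on Learning Theory*.

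Fishburn, P. C. 1984. "Probabilistic Social Choice Based on Simple Voting Comparisons". *Review of Economic Studies* 51(4):683–692.

Goldberg, P. W., and M. R. Jerrum. 1995. "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers". *Machine Learning* 18:131–148.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

Gupta, A., G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. 2026. "Optimal and Efficient Online Inverse Optimization". arXiv:2610.08735.

Hanneke, S., F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. 2026. "PAC Learning with Multiple Correct Answers". arXiv:2611.05133.

Jiang, A. X., and K. Leyton-Brown. 2015. "Polynomial-Time Computation of Exact Correlated Equilibrium in Compact Games". *Games and Economic Behavior* 91:347–359.

Joshi, N., G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. 2025. "Learning to Answer from Correct Demonstrations". arXiv:2510.15464.

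Kanade, V., and J. Thaler. 2014. "Distribution-Independent Reliable Learning". In *Proceedings of the 27th Conference on Learning Theory*.

Keslin, G., B. L. Nelson, M. Plumlee, B. K. Pagnoncelli, and H. Rahimian. 2022. "A Classification Method for Ranking and Selection with Covariates". In *Proceedings of the 2022 Winter Simulation Conference*.

Keslin, G., B. L. Nelson, B. Pagnoncelli, M. Plumlee, and H. Rahimian. 2025. "Ranking and Contextual Selection". *Operations Research* 73(5):2695–2707.

Klivans, A. R., and A. A. Sherstov. 2009. "Cryptographic Hardness for Learning Intersections of Halfspaces". *Journal of Computer and System Sciences* 75(1):2–12.

Lin, N., H. Luo, and L. J. Hong. 2025. "Contextual Strongly Convex Simulation Optimization: Optimize then Predict with Inexact Solutions". arXiv:2512.06270.

Mohri, M., A. Rostamizadeh, and A. Talwalkar. 2018. *Foundations of Machine Learning*. 2nd ed. Cambridge, Massachusetts: MIT Press.

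Papadimitriou, C. H., and T. Roughgarden. 2008. "Computing Correlated Equilibria in Multi-Player Games". *Journal of the ACM* 55(3), Article 14.

Regev, O. 2009. "On Lattices, Learning with Errors, Random Linear Codes, and Cryptography". *Journal of the ACM* 56(6), Article 34.

Shen, H., L. J. Hong, and X. Zhang. 2021. "Ranking and Selection with Covariates for Personalized Decision Making". *INFORMS Journal on Computing* 33(4):1500–1519.

Syed, U., and R. E. Schapire. 2007. "A Game-Theoretic Approach to Apprenticeship Learning". In *Advances in Neural Information Processing Systems 20*.

Turán, P. 1941. "On an Extremal Problem in Graph Theory" (in Hungarian). *Matematikai és Fizikai Lapok* 48:436–452.
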